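# Recommendation systems: the exact value of $s$ samples per user

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Raghavan, Rajagopalan and Tomkins considered a recommendation system that knows $k$ clusters of items and sees two purchases per user. They showed that it can guarantee a fraction $2/(\sqrt k+1)$ of the optimal utility, and no more.

We determine this fraction exactly for every number $s$ of purchases and every $k$. The main step is to prove that a worst-case user has one favorite cluster and is indifferent among the rest. The answer is then a one-variable minimum involving the maximum load of $s$ balls in $k$ bins. As a function of $s$ it is a staircase, with polynomially long stretches on which further samples are asymptotically worthless.

## 1 Introduction

A recommendation system must guess what a user likes from a short record of purchases. The records of other users can reveal which items belong together, but even perfect knowledge of this kind leaves the individual's taste uncertain. Kumar, Raghavan, Rajagopalan and Tomkins [12] proposed a model in which the cost of this uncertainty can be measured.

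Their main theorem concerns $k$ known clusters and $s=2$ purchases per user. It states that the best worst-case ratio to an omniscient recommender is $2/(\sqrt k+1)$. For longer records they give a sufficient condition: $O(k^2\log(k/\theta)/\theta^2)$ purchases guarantee ratio $1-\theta$. To our knowledge, the optimal ratio for general $s$ and $k$ has not been determined, even in order of magnitude. This paper makes two contributions:

1. An exact formula for the optimal ratio, for all $k$ and $s$, together with the form of the worst-case users (Section 3).
2. An evaluation of the formula, within absolute constants for all $k$ and $s$, and within a factor $1+o(1)$ when $s\le k^{1-\epsilon}$ or $s\ge k$ (Section 4).

## 2 The model

We work in the setting of [12, Section 3].

**Users and samples.** The items are partitioned into $k\ge2$ clusters, and the algorithm knows the partition. Each of $m$ users $e$ has a hidden probability vector $p(e)=\langle p_1(e),\dots,p_k(e)\rangle$. A purchase is made by drawing a cluster from $p(e)$ and then a uniform item of that cluster. The algorithm sees $s\ge1$ purchases of every user, all independent.

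**Utility.** The algorithm, which may be randomized, recommends one cluster to each user. Recommending cluster $i$ to user $e$ earns $p_i(e)$. The expected total is denoted $\Pi(\mathrm{ALG},p)$.

**Benchmark.** The benchmark OPT knows every $p(e)$ and earns $\sum_e\max_i p_i(e)$. We write

$$\rho(\mathrm{ALG},p)=\frac{\Pi(\mathrm{ALG},p)}{\Pi(\mathrm{OPT},p)},\qquad \rho^*(k,s)=\sup_{\mathrm{ALG}}\ \inf_p\ \rho(\mathrm{ALG},p).$$

We shall see that $\rho^*$ does not depend on $m$. It is nondecreasing in $s$, since samples can be ignored.

**Notation.** Let $\lambda=s/k$. Let $M$ be the largest number of balls in a bin when $s$ balls are thrown independently and uniformly into $k$ bins. As $k\to\infty$, $a\sim b$ means $a/b\to1$, and $a\ll b$ means $a/b\to0$.

### 2.1 Related research areas

Three lines of work bear on our problem. The first continues [12]. Kleinberg and Sandler [10, 11] generalize the model, eventually to overlapping clusters, and give algorithms whose utility converges to the optimum as the data grow. Their concern is convergence when the clusters must be learned. Ours is the exact loss at each fixed $s$.

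The second is the statistical theory of selection. Bechhofer, Elmaghraby and Morse [2] studied the rule that selects the most frequent cell of a multinomial sample. The closest result to ours is due to Kesten and Morse [9]. If the best cell is at least a given factor more probable than every other, then the chance of selecting it is smallest when the other cells are equal and the factor is attained. Our problem has no such separation, and a wrong choice earns partial credit. Raising an inferior cell therefore makes errors more frequent but cheaper, and their theorem does not apply. Levin and Robbins [13] use the expected probability of the selected cell to evaluate sequential procedures.

The third is the recent analysis of plurality dynamics [3, 4], which bounds how much a vote among $s$ samples amplifies the lead of the most popular opinion. These bounds serve to estimate consensus times, and do not identify an extremal distribution for our ratio.

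We borrow several tools. The algorithm MAX and the use of symmetric instances come from [12]. The optimality of the natural selection rule among symmetric rules, used in Lemmas 2 and 4, goes back to Bahadur and Goodman [1]; see [4] for a recent multinomial version. Lemma 6 is a variant of Efron's monotonicity theorem [5].

### 2.2 Scope of the results

Like Theorem 1 of [12], our results concern known clusters and worst-case preferences. The impossibility statements hold a fortiori when the clusters are unknown, but we do not study how many users are needed to learn them. In the range $k^{1-o(1)}\le s<k$ the exact formula applies, but our closed-form estimate is tight only up to constants.

### 2.3 Main results

In Section 3 we prove that, for all $k\ge2$ and $s\ge1$,

$$\rho^*(k,s)=\min_{0<y\le1}\left\{y+\frac{1-y}{k}\left(\frac{ky}{1+(k-1)y}\right)^{s}\mathbb E\big[y^{-M}\big]\right\}.$$

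In Section 4 we evaluate this expression. Its first four regimes are as follows, and the alternation of flat and rising stretches continues indefinitely.

| Samples per user | $\rho^*(k,s)\sim$ |
|---|---|
| $1\le s\ll k^{1/4}$ | $2/\sqrt k$ |
| $k^{1/4}\ll s\ll k^{1/2}$ | $\frac32(s/k)^{2/3}$ |
| $k^{1/2}\ll s\ll k^{5/9}$ | $\frac32(2/k)^{1/3}$ |
| $k^{5/9}\ll s\ll k^{2/3}$ | $\frac43\,2^{-1/4}(s/k)^{3/4}$ |

## 3 The optimal ratio

Which user is hardest to serve from $s$ samples? Section 3.1 states the answer and reduces it to one lemma. Section 3.2 proves that lemma, using a monotonicity property established in Section 3.3.

### 3.1 The worst-case user

Recall the algorithm MAX of [12]:

> Count the user's purchases in each cluster, and recommend a cluster with the highest count, breaking ties uniformly at random.

For $s=2$, the proof in [12] fixes a user's largest probability and equalizes the others, which can only lower the utility of MAX. This step fails for general $s$.

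**Example 1.** *On the user $\langle0.6,0.4,0\rangle$, the expected loss of MAX against OPT is $(2\sqrt{0.24})^{s+o(s)}$, roughly $0.98^s$. On $\langle0.6,0.2,0.2\rangle$, a Chernoff bound shows that it is at most $(0.2+2\sqrt{0.12})^s<0.9^s$. For large $s$, equalizing has made the user easier.*

Call a user *flat with parameter $y$* if one cluster, the *favorite*, has probability $x=1/(1+(k-1)y)$ and every other cluster has probability $xy$. For $0<y\le1$ define

$$Q(y)=\frac1k\left(\frac{ky}{1+(k-1)y}\right)^s\mathbb E\big[y^{-M}\big],\qquad F(y)=y+(1-y)Q(y).$$

**Theorem 1** *For all $k\ge2$, $s\ge1$ and $m\ge1$, and every algorithm* ALG,

$$\inf_p\rho(\mathrm{ALG},p)\ \le\ \inf_p\rho(\mathrm{MAX},p)\ =\ \min_{0<y\le1}F(y).$$

*Moreover, every user on whom* MAX *attains this ratio is flat.*

**Example 2.** *For $s=1$ and $s=2$ we get $Q(y)=1/(1+(k-1)y)$. The minimum of $F$ is at $y=1/(\sqrt k+1)$ and equals $2/(\sqrt k+1)$, which recovers the theorem of [12]. For $s=3$,*

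$$Q(y)=\frac{1+3(k-1)y+(k-1)(k-2)y^2}{(1+(k-1)y)^3}.$$

**Proof of Theorem 1:** We first analyze flat users.

**Lemma 2** *On a flat user with parameter $y$,* MAX *finds the favorite with probability $Q(y)$. If the favorite is uniformly random, no rule finds it with higher probability. The function $Q$ is nonincreasing.*

**Proof:** If the favorite is $i$, a sequence of $s$ clusters with counts $N_1,\dots,N_k$ has probability $x^sy^{s-N_i}$. This is largest when $N_i$ is largest, so MAX is optimal under the uniform prior. Its success probability is $\frac1k\sum x^sy^{s-\max_iN_i}$, summed over all $k^s$ sequences, and this equals $Q(y)$. By symmetry it is the same for each favorite. Finally, decreasing $y$ can be simulated by moving samples from other clusters to the favorite, which cannot hurt the favorite. ■

Take $m$ flat users with parameter $y$ and independent uniform favorites. Neither the other users' samples nor the items chosen within clusters say anything about a given user's favorite. By Lemma 2, any algorithm earns at most $mxF(y)$ on average, while OPT always earns $mx$. Hence $\inf_p\rho(\mathrm{ALG},p)\le F(y)$ for every $y$.

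For the matching guarantee it suffices to consider one user, since MAX treats users separately. Let cluster 1 have the largest probability, and write

$$r_i=p_i/p_1,\qquad R=\sum_{i\ge2}r_i,\qquad x=p_1=\frac1{1+R}.$$

Thus $r_1=1$, and the user is described by $r=(r_2,\dots,r_k)\in[0,1]^{k-1}$. If $W$ is the cluster chosen by MAX, the ratio on this user is $f(r)=\mathbb E[r_W]$. For $r\ne0$ let

$$\bar r=\mathbb E[r_W\mid W\ne1].$$

This is the value toward which the coordinates should be equalized.

**Lemma 3 (Levelling Lemma)** *If $r\in(0,1]^{k-1}$ is not a constant vector, then the derivative of $f$ in the direction $\dot r_i=\bar r-r_i$ $(i\ge2)$ is strictly negative.*

Assume the lemma for now. The continuous function $f$ has a minimizer on $[0,1]^{k-1}$. Suppose that some minimizer is not constant. Near it $\bar r$ is a smooth positive function, so we may follow the differential equation $\dot r_i=\bar r-r_i$ from it for a short time.

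At small times $t>0$ all coordinates are positive. The differences $r_i-r_j$ are multiplied by $e^{-t}$, so the vector remains nonconstant. The largest coordinate does not increase, because $\bar r$ is an average of the coordinates. Lemma 3 therefore applies at all small $t>0$, and $f$ strictly decreases, a contradiction.

So every minimizer has the form $(y,\dots,y)$. By Lemma 2 its value is $F(y)$ if $y>0$, while $f(0)=1=F(1)$. The theorem follows. ■

### 3.2 Proof of the Levelling Lemma

Here and in Section 3.3, $k\ge3$ and all $p_i$ are positive. We express both the derivative of $f$ and a bound on $\bar r$ in terms of near ties with cluster 1, and then compare the two expressions.

**Near ties.** Give the clusters independent priorities $U_i$, uniform on $(0,1)$. For a count vector $N$, let $W(N)$ be the cluster with the highest *score* $N_i+U_i$. This implements MAX.

For real $\sigma$ and integer $a$, let $w_\sigma(a)=\Pr[a+U_1<\sigma]$. For a set $S$ of clusters, put

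$$\Psi_S(\sigma,d)=\sum_{z}\ \prod_{l\in S}w_\sigma(z_l)\frac{p_l^{z_l}}{z_l!},\tag{1}$$

where $z$ ranges over nonnegative integer vectors on $S$ with sum $d$. Suppose $\sigma=h+u$, with $h\ge0$ an integer and $0<u<1$. Then $w_\sigma(a)$ is $1$, $u$ or $0$ according as $a<h$, $a=h$ or $a>h$. In particular, (1) is positive exactly when $0\le d\le h|S|$.

Let $N$ be the count vector of $s-1$ samples, and let $\mathbf 1_j$ be the $j$th unit vector. For $i\ne j$ define

$$a_{ij}=s\Pr[\,W(N)=i,\ W(N+\mathbf 1_j)=j\,].$$

The event can occur in two ways. Either $N_i=N_j=n$ and $U_j<U_i$, or $N_i=n+1$, $N_j=n$ and $U_j>U_i$. In both cases the clusters in $S=[k]\setminus\{i,j\}$ must score below $i$. Conditioning on $U_i=u$, the two contributions to $a_{ij}$ are $b_{ij}(n)$ and $p_ic_{ij}(n)$, where

$$b_{ij}(n)=\frac{s!\,(p_ip_j)^n}{n!\,n!}\int_0^1u\,\Psi_S(n+u,\,s-1-2n)\,du,$$

$$c_{ij}(n)=\frac{s!\,(p_ip_j)^n}{n!\,(n+1)!}\int_0^1(1-u)\,\Psi_S(n+1+u,\,s-2-2n)\,du.$$

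Writing $b_{ij}$ and $c_{ij}$ for the sums over $n\ge0$, we have $a_{ij}=b_{ij}+p_ic_{ij}$. Both $b_{ij}$ and $c_{ij}$ are symmetric in $i,j$. Taking $n=\lfloor(s-1)/2\rfloor$ shows that $b_{ij}+c_{ij}>0$.

For $i\ge2$ let $B_n(i)=b_{1i}(n)$ and $C_n(i)=c_{1i}(n)$, and arrange these vectors in the order

$$B_0,\ C_0,\ B_1,\ C_1,\ \dots$$

The vector $B_n$ has all entries positive if $2n+1\le s\le kn+1$, and is zero otherwise. For $C_n$ the condition is $2n+2\le s\le kn+k$. Both endpoints of these ranges increase along the list, so the nonzero vectors are consecutive. We call them *blocks*. For a positive vector $A=(A(i))_{i\ge2}$, write

$$|A|=\sum_{i\ge2}A(i),\qquad \mu(A)=\frac1{|A|}\sum_{i\ge2}r_iA(i).$$

**The derivative.** Let $q_i$ be the probability that MAX chooses $i$ from $s$ samples. Differentiating the product measure gives $\dot q_i=s\sum_j\dot p_j\Pr[W(N+\mathbf 1_j)=i]$. An extra sample in cluster $j$ either leaves the winner unchanged or makes $j$ the winner. Since $\sum_j\dot p_j=0$, it follows that

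$$\dot q_i=\sum_{j\ne i}\phi_{ij},\qquad \phi_{ij}=a_{ji}\dot p_i-a_{ij}\dot p_j=b_{ij}(\dot p_i-\dot p_j)+c_{ij}(p_j\dot p_i-p_i\dot p_j).$$

We have $\dot r_1=0$, and $\sum_iq_i\dot r_i=0$ by the definition of $\bar r$. As $\phi$ is antisymmetric,

$$\dot f=\sum_{i<j}(r_i-r_j)\phi_{ij}.$$

Now $\dot R=(k-1)\bar r-R$ and $\dot p_i=x\dot r_i-x^2\dot Rr_i$. Substituting, for $i,j\ge2$ we get

$$\phi_{ij}=-x^2(r_i-r_j)\big[(1+(k-1)\bar r)\,b_{ij}+\bar r\,c_{ij}\big],$$

$$\phi_{i1}=x^2b_{1i}\big[(1+R)(\bar r-r_i)+\dot R(1-r_i)\big]+x^2c_{1i}(\bar r-r_i).$$

Since $r$ is not constant, the pairs $i,j\ge2$ make a strictly negative total contribution to $\dot f$. Hence

$$\dot f<-x^2\sum_A\Phi(A),\tag{2}$$

where the sum is over blocks and

$$\Phi(B_n)=\sum_{i\ge2}B_n(i)(1-r_i)\big[(1+R)(\bar r-r_i)+\dot R(1-r_i)\big],$$

$$\Phi(C_n)=\sum_{i\ge2}C_n(i)(1-r_i)(\bar r-r_i).$$

Individual terms $\Phi(A)$ may be negative. To control their sum we need two lemmas. Define

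$$G(B_n)=\sum_{i\ge2}B_n(i)(R+r_i)(\bar r-r_i),\qquad G(C_n)=\sum_{i\ge2}C_n(i)\,r_i(\bar r-r_i).$$

**Lemma 4** *There are positive weights $\omega(A)$, nondecreasing along the list of blocks, such that $\sum_A\omega(A)G(A)\ge0$.*

**Proof:** We compare MAX with a rule that reveals the samples outside cluster 1 one at a time, and stops as soon as cluster 1 loses.

Let $Y_1,\dots,Y_s$ be independent, with $\Pr[Y_t=i]=r_i/R$ for $i\ge2$. Let $N^{(n)}$ be the count vector consisting of $n$ samples in cluster 1 together with $Y_1,\dots,Y_{s-n}$. If $T\sim\mathrm{Bin}(s,x)$ is independent of everything else, then $N^{(T)}$ is distributed as the user's count vector. We take $W=W(N^{(T)})$.

With the priorities fixed, cluster 1 loses in $N^{(0)}$ and wins in $N^{(s)}$, and once it wins it keeps winning as $n$ grows. Let $\tau\in\{0,\dots,s-1\}$ be the largest $n$ for which it loses. Then $W\ne1$ exactly when $T\le\tau$.

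Fix $n\le s-1$, and let $N'=N^{(n+1)}-\mathbf 1_1$. The event $\tau=n$ is the disjoint union, over $i\ge2$, of the following events:

* $W(N')=i$ and $W(N'+\mathbf 1_1)=1$;
* $W(N')=1$, $Y_{s-n}=i$ and $W(N'+\mathbf 1_i)=i$.

In either case set $J=i$. The vector $N'$ is distributed as the counts of $s-1$ samples, conditioned on exactly $n$ of them lying in cluster 1. So, with $\beta_n=\Pr[\mathrm{Bin}(s-1,x)=n]$ and $C_{-1}=0$,

$$\Pr[\tau=n,J=i]=\frac{1}{s\beta_n}\Big[B_n(i)+xr_iC_n(i)+\frac{r_i}R\big(B_n(i)+xC_{n-1}(i)\big)\Big].$$

Put $\omega_n=\Pr[T\le n]/(s\beta_n)$. Multiply the last equation by $R\Pr[T\le n]$ and sum over $n$. Since $xR=1-x$, we obtain

$$R\Pr[W\ne1,J=i]=\sum_n\omega(B_n)(R+r_i)B_n(i)+\sum_n\omega(C_n)\,r_iC_n(i),\tag{3}$$

where the sums run over blocks, $\omega(B_n)=\omega_n$ and $\omega(C_n)=(1-x)\omega_n+x\omega_{n+1}$. We have $s\omega_n=1-x+\sum_{a\ge1}\beta_{n-a}/\beta_n$, which is nondecreasing in $n$ because binomial probabilities are log-concave. Thus the weights are nondecreasing along the list.

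Next, condition on $T$. The data $Y_1,\dots,Y_{s-T},U_1,\dots,U_k$ determine $W$, and when $W\ne1$ they also determine $J$. Let $i,j\ge2$ be distinct, with $r_i\ge r_j$. Exchanging the labels $i$ and $j$ in the data maps the event $\{W=j,J=i\}$ onto $\{W=i,J=j\}$. It multiplies the density by $(r_i/r_j)^{N^{(T)}_j-N^{(T)}_i}$, which is at least 1 when $W=j$. So the second event is at least as likely as the first. Summing over pairs gives $\mathbb E[r_J\mid W\ne1]\le\bar r$. The lemma follows on multiplying (3) by $\bar r-r_i$ and summing over $i$. ■

The second lemma says that ties at higher counts tend to involve better clusters. Let $C_n^+(i)=r_iC_n(i)$.

**Lemma 5** *Whenever the vectors involved are nonzero:*

(i) $\mu(B_n)\ge R/(k-1)$;

(ii) $\mu(B_n)\le\mu(B_{n+1})$;

(iii) $\mu(B_n)\le\mu(C_n^+)$;

(iv) $\mu(C_n)\le\mu(B_{n+1})$.

We prove this in Section 3.3.

**Completing the proof of Lemma 3.** Writing $\mu$ for the mean $\mu(A)$ of the block in question, define

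$$H(B_n)=|B_n|(R+\mu)(\bar r-\mu),\qquad H(C_n)=|C_n|\,\mu(\bar r-\mu).$$

The quadratics in $r_i$ that define $G$ are concave, so Jensen's inequality gives $G(A)\le H(A)$.

The quadratics that define $\Phi$ are convex, with leading coefficients $1+R+\dot R=1+(k-1)\bar r$ and $1$. For a block $B_n$, Lemma 5(i) gives $\dot R\ge R(\bar r-\mu)/\mu$, and therefore

$$\Phi(B_n)\ge|B_n|(1-\mu)(\bar r-\mu)\Big[1+R+\frac{R(1-\mu)}\mu\Big]=\frac{1-\mu}\mu H(B_n).$$

Likewise $\Phi(C_n)\ge|C_n|(1-\mu)(\bar r-\mu)=\frac{1-\mu}{\mu}H(C_n)$. The factor $(1-\mu)/\mu$ decreases in $\mu$, and $H(A)$ has the sign of $\bar r-\mu$. Hence, for every block,

$$\Phi(A)\ge\frac{1-\bar r}{\bar r}\,H(A).$$

By (2), it remains to show that $\sum_AH(A)\ge0$. This is clear if no block has $\mu>\bar r$. Otherwise let $A_0$ be the first block that does.

We claim that $G(A)\le0$ for $A_0$ and for all later blocks. First, $G(A_0)\le H(A_0)<0$. By Lemma 5(ii) and (iv), every block $B_n$ from $A_0$ onward has $\mu>\bar r$, so $G(B_n)\le H(B_n)<0$. A block $C_n$ after $A_0$ is immediately preceded by such a $B_n$. Lemma 5(iii) then gives $G(C_n)=|C_n^+|(\bar r-\mu(C_n^+))<0$. This proves the claim.

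For $A$ before $A_0$ we have $H(A)\ge0$, and so

$$\omega(A_0)H(A)\ge\omega(A)H(A)\ge\omega(A)G(A).$$

For the remaining blocks, the claim gives

$$\omega(A_0)H(A)\ge\omega(A_0)G(A)\ge\omega(A)G(A).$$

Summing and applying Lemma 4 yields $\sum_AH(A)\ge0$. ■

### 3.3 Ordering the near ties

Fix a nonempty set $S$ of clusters. When $\Psi_S(\sigma,d)>0$, let $\mathcal L(\sigma,d)$ be the distribution on vectors $z$ proportional to the terms of (1). We first compare these distributions.

**Lemma 6** *Let $\delta\in\{0,1\}$, $\sigma\le\sigma'\le\sigma+\delta$ and $d'\le d+\delta$. If $Z$ has law $\mathcal L(\sigma,d)$ and $Z'$ has law $\mathcal L(\sigma',d')$, then $Z'_l-\delta$ is stochastically at most $Z_l$, for each $l\in S$.*

**Proof:** For nonnegative, nonzero sequences $v,v'$ on the integers, write $v\preceq v'$ if $v(b)v'(a)\le v(a)v'(b)$ whenever $a<b$. This is the likelihood ratio order. We use the following standard facts (see [8, 15]), in which log-concave sequences are understood to have no internal zeros.

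* The order is transitive, and it implies stochastic order of the normalized sequences. Two such relations may be multiplied termwise.
* If $v$ is log-concave, then $v\preceq v(\cdot-t)$ for every integer $t\ge0$.
* Convolution with a log-concave sequence preserves both the order and log-concavity.

Directly from the definition, $w_\sigma$ is log-concave, and $w_\sigma\preceq w_{\sigma'}$ whenever $\sigma\le\sigma'$. Let $\pi(a)=p_l^a/a!$ for $a\ge0$, and $\pi(a)=0$ for $a<0$. This sequence is also log-concave. Write $\Psi=\Psi_{S\setminus\{l\}}$. Then $\Psi(\sigma,\cdot)$ is a convolution of log-concave sequences, and replacing the factors one at a time shows that $\Psi(\sigma,\cdot)\preceq\Psi(\sigma',\cdot)$.

As functions of $a$,

$$\Pr[Z'_l-\delta=a]\ \propto\ w_{\sigma'-\delta}(a)\cdot\pi(a+\delta)\cdot\Psi(\sigma',d'-\delta-a),$$

$$\Pr[Z_l=a]\ \propto\ w_\sigma(a)\cdot\pi(a)\cdot\Psi(\sigma,d-a).$$

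Each factor in the first line is $\preceq$ the corresponding factor in the second. For the first two factors this is immediate. For the third, put $t=d+\delta-d'\ge0$. Then $\Psi(\sigma,\cdot)\preceq\Psi(\sigma',\cdot-t)$, and evaluating at $d-a$ reverses the order. Multiplying the three relations proves the lemma. ■

**Proof of Lemma 5:** Up to a factor independent of $j$, each vector in the lemma has the form

$$A(j)=p_j^{\alpha}\int_0^1g(u)\,\Psi_{[k]\setminus\{1,j\}}(h+u,d)\,du,$$

with the following parameters.

| $A$ | $\alpha$ | $h$ | $d$ | $g(u)$ |
|---|---|---|---|---|
| $B_n$ | $n$ | $n$ | $s-1-2n$ | $u$ |
| $C_n$ | $n$ | $n+1$ | $s-2-2n$ | $1-u$ |
| $C_n^+$ | $n+1$ | $n+1$ | $s-2-2n$ | $1-u$ |
| $B_{n+1}$ | $n+1$ | $n+1$ | $s-3-2n$ | $u$ |

Fix distinct $i,j\ge2$ with $r_i\ge r_j$, and let $S=[k]\setminus\{1,j\}$. Draw $V\in(0,1)$ with density proportional to $g(u)\Psi_S(h+u,d)$, and then draw $Z$ from $\mathcal L(h+V,d)$. The terms of $A(i)$ are obtained from those of $A(j)$ by exchanging $p_i$ and $p_j$. Therefore

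$$\frac{A(i)}{A(j)}=\mathbb E\big[(r_i/r_j)^{\alpha-Z_i}\big].\tag{4}$$

For $A=B_n$ we have $Z_i\le n=\alpha$, so $B_n(i)\ge B_n(j)$. Thus $B_n$ gives larger weight to larger $r_i$, and its mean is at least the unweighted mean. This is (i).

Each of (ii)–(iv) asserts $\mu(A)\le\mu(A')$ for a pair with $\alpha'=\alpha+1$ and $d'\le d$, where primes refer to $A'$. We will couple $V$ and $V'$ so that

$$h+V\le h'+V'\le h+V+1.\tag{5}$$

Given (5), Lemma 6 with $\delta=1$ shows that $\alpha'-Z'_i$ is stochastically at least $\alpha-Z_i$. By (4), $A'(i)/A(i)\ge A'(j)/A(j)$. Since this holds for every pair with $r_i\ge r_j$, the vector $A'$ is obtained from $A$ by a reweighting that is nondecreasing in $r_i$. Hence $\mu(A')\ge\mu(A)$.

To construct the coupling, let $\nu(u)$ be the expected number of coordinates equal to $h$ under $\mathcal L(h+u,d)$, and define $\nu'(u)$ in the same way from $h',d'$. Each such coordinate contributes a factor $u$ to its term in (1), so

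$$\frac{\partial}{\partial u}\ln\Psi_S(h+u,d)=\frac{\nu(u)}u.$$

In cases (ii) and (iii) we have $h'=h+1$. Lemma 6 with $\delta=1$, applied at a common value of $u$, gives $\nu'(u)\le\nu(u)$. Also $g'/g$ is nonincreasing. So the ratio of the density of $V'$ to that of $V$ is nonincreasing, and we can couple them with $V'\le V$. This gives (5).

In case (iv) we have $h'=h$ and $d'=d-1$. Under $\mathcal L(h+u,d)$, the expectation of $\sum_l\min(Z_l,h-1)$ is $d-\nu(u)$. Lemma 6 with $\delta=0$ therefore gives $d-1-\nu'(u)\le d-\nu(u)$. The logarithmic derivative of the ratio of the densities is then

$$\frac{1+\nu'(u)-\nu(u)}{u}+\frac1{1-u}>0.$$

So we can couple them with $V'\ge V$, which again gives (5). ■

This completes the proof of Theorem 1.

## 4 How much do more samples help?

We now evaluate $\rho^*=\min F$. Since $F(y)\ge\max\{y,Q(y)\}$ and $Q$ is nonincreasing, every $y\in(0,1]$ satisfies

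$$\min\{y,Q(y)\}\le\rho^*(k,s)\le y+Q(y).\tag{6}$$

We also use the union bound

$$\Pr[M\ge a]\le k\lambda^a/a!.\tag{7}$$

### 4.1 A bound for all $k$ and $s$

**Theorem 7** *For all $k\ge2$ and $s\ge1$ we have $\psi/12\le\rho^*(k,s)\le7\psi$, where*

$$\psi=\max_{j\in\{1,2,\dots\}}\ \min\Big\{\frac1k,\ \Big(\frac{s}{jk}\Big)^j\Big\}^{1/(j+1)}.$$

**Proof:** By (7) and $j!\ge(j/e)^j$, we have $\Pr[M=j]/k\le e^j\psi^{j+1}$ for every $j\ge1$. Take $y=2e\psi$. If $y>1$, the upper bound is trivial. Otherwise

$$Q(y)\le\frac1k\mathbb E[y^{-M}]\le\psi\sum_{j\ge1}2^{-j}=\psi,$$

and (6) gives $\rho^*\le(2e+1)\psi\le7\psi$.

For the lower bound take $y=\psi/12$. Since $\rho^*\ge Q(1)=1/k$, we may assume $y>1/k$. The favorite of a flat user with parameter $y$ then has probability $x\ge1/(2ky)=6/(k\psi)$.

Let $j$ attain the maximum in $\psi$, and put $\eta=\min\{k^{-1/j},\lambda/j\}=\psi^{1+1/j}$. The first term of the maximum shows that $\psi\ge k^{-1/2}$. So $\eta\ge\psi^2\ge1/k$, and $s\ge jk\eta\ge j$. Hence $s'=\max\{j,\lceil jk\eta/6\rceil\}$ is at most $s$. Consider the following rule:

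> Choose uniformly among the clusters that occur at least $j$ times in the first $s'$ samples, or among all clusters if there are none.

A binomial variable with integer mean has that mean as a median [7], so $\Pr[\mathrm{Bin}(s',j/s')\ge j]\ge1/2$. Keep each of its successes independently with probability $\psi^{1/j}$. At least $j$ successes then remain with probability at least $\psi/2$. Since $s'x/j\ge\eta/\psi=\psi^{1/j}$, the favorite also occurs at least $j$ times with probability at least $\psi/2$.

Given this event, at most $s'-j\le jk\eta/6$ samples fall uniformly in the other clusters. The expected number of those clusters that occur at least $j$ times is at most

$$(k-1)\Big(\frac{ek\eta}{6(k-1)}\Big)^j\le k\eta^j\le1.$$

By Jensen's inequality, the rule then chooses the favorite with conditional probability at least $1/2$. Lemma 2 gives $Q(y)\ge\psi/4$, and (6) gives $\rho^*\ge\psi/12$. ■

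### 4.2 A tighter analysis for large $k$

Let $\varphi(u)=u\ln u-u+1$.

**Theorem 8** *Let $k\to\infty$, with $s$ depending on $k$.*

(a) *Fix an integer $j\ge1$, and suppose that $k\lambda^j\to\infty$ and $k\lambda^{j+1}=O(1)$. Put $\gamma=1-\exp(-k\lambda^{j+1}/(j+1)!)$. Then*

$$\rho^*(k,s)\sim\min_{y>0}\Big\{y+\frac{y^{-j}+\gamma y^{-j-1}}k\Big\}.$$

(b) *If $s\ge k$, then $\rho^*(k,s)\sim1/\xi$, where $\xi>1$ solves $\lambda\varphi(\xi)=\ln k$.*

**Proof:** Throughout we use the form $Q(y)=\frac1k\big(1+\frac{1/y-1}k\big)^{-s}\,\mathbb E[y^{-M}]$.

(a) Here $\lambda\to0$ and $s\to\infty$. For fixed $a\ge1$ we have the classical estimate

$$\Pr[M\ge a]\sim1-\exp(-k\lambda^a/a!).\tag{8}$$

Indeed, a single bin receives at least $a$ balls with probability $(1+o(1))\lambda^a/a!$. The lower bound in (8) follows from the inequality $\Pr[\text{all }N_i<a]\le\prod_i\Pr[N_i<a]$ for multinomial counts [14] (see also [6]). For the upper bound, throw a Poisson number of balls with mean $s+s^{2/3}$. The loads are now independent, and their maximum reaches $a$ with probability asymptotic to the right side of (8). This probability is at least $(1-o(1))\Pr[M\ge a]$, since at least $s$ balls are thrown with probability $1-o(1)$.

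Let $\ell(y)=(y^{-j}+\gamma y^{-j-1})/k$, and let $y_0$ minimize $y+\ell(y)$. Then

$$y_0=\big(jy_0^{-j}+(j+1)\gamma y_0^{-j-1}\big)/k.$$

It follows that $y_0\to0$ and $y_0/(j+1)\le\ell(y_0)\le y_0$. Also $y_0^{j+2}\ge\gamma/k=\Theta(\lambda^{j+1})$, so $\lambda/y_0\to0$.

Put $y_1=y_0/(3j+3)$. The following estimates hold uniformly for $y\in[y_1,3y_0]$. By (7), the values $M\ge j+2$ contribute $O(k(\lambda/y)^{j+2})=o(\gamma y^{-j-1})$ to $\mathbb E[y^{-M}]$. The values $M<j$ contribute $o(y^{-j})$. By (8), $\Pr[M=j]=1-\gamma+o(1)$ and $\Pr[M=j+1]\sim\gamma$. Since $\gamma y^{-j}=o(\gamma y^{-j-1})$, we get $\mathbb E[y^{-M}]\sim k\ell(y)$. The factor $(1+\frac{1/y-1}k)^{-s}$ lies between $e^{-\lambda/y}$ and 1, and so tends to 1. Thus $Q(y)\sim\ell(y)$ and $F(y)\sim y+\ell(y)$ on this interval.

For $y>3y_0$ we have $F(y)>3y_0$. For $y<y_1$ we have

$$F(y)\ge Q(y_1)\sim\ell(y_1)\ge(3j+3)\,\ell(y_0)\ge3y_0.$$

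Since $y_0+\ell(y_0)\le2y_0$, the minimum of $F$ lies in $[y_1,3y_0]$ for large $k$, and (a) follows.

(b) Let $L=\lambda\xi$. Since $\lambda\ge1$, we have $\xi\le L$ and $\xi=O(\ln k)$. Also $\ln k\le L\ln\xi\le L\ln L$, so $L\to\infty$. Fix $\epsilon\in(0,1)$.

For the upper bound take $y=(1+\epsilon)/\xi$. We may assume $y<1$, since $\rho^*\le1$. The favorite's count has mean at most $\lambda/y=L/(1+\epsilon)$, so it exceeds $L$ with probability $e^{-\Omega(L)}$. By the computation in Lemma 2, the probability that the favorite wins with a count of at most $L$ is at most $\frac1k(1+\frac{1/y-1}k)^{-s}y^{-L}$. The logarithm of this quantity is

$$-L\Big(\ln(1+\epsilon)-\frac{\epsilon}{1+\epsilon}\Big)+O(L\xi/k)=-\Omega(L).$$

Thus $Q(y)\le e^{-\Omega(L)}=o(1/\xi)$, and (6) gives $\rho^*\le(1+\epsilon+o(1))/\xi$.

For the lower bound take $y=(1-\epsilon)/\xi$. The favorite's count has mean $(1-o(1))L/(1-\epsilon)$, so it exceeds $(1+\epsilon/2)L$ with probability $1-o(1)$. Every other count has mean at most $\lambda$. By the Chernoff bound, such a count reaches $(1+\epsilon/2)L$ with probability at most

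$$\exp\big(-\lambda\varphi((1+\epsilon/2)\xi)\big)\le k^{-1-\epsilon/2},$$

where we used that $\varphi(u)/u$ increases for $u\ge1$. Hence $Q(y)\to1$, and (6) gives $\rho^*\ge(1-\epsilon)/\xi$ for large $k$. ■

Keeping only the dominant term of $\ell$ in part (a) gives the staircase.

**Corollary 9** *Fix $j\ge1$ and let $s_j=k^{1-(j+2)/(j+1)^2}$. As $k\to\infty$,*

$$\rho^*(k,s)\sim\begin{cases}\dfrac{j+1}{j}\Big(\dfrac jk\Big)^{1/(j+1)}&\text{if }k^{1-1/j}\ll s\ll s_j,\\[3mm] \dfrac{j+2}{j+1}\Big(\dfrac{(s/k)^{j+1}}{j!}\Big)^{1/(j+2)}&\text{if }s_j\ll s\ll k^{1-1/(j+1)}.\end{cases}$$

By Example 2 and monotonicity in $s$, the first stretch extends down to $s=1$. At the other end, fix $\theta\in(0,1)$. Part (b) shows that the least $s$ guaranteeing ratio $1-\theta$ is $(1+o(1))\,k\ln k/\varphi(1/(1-\theta))$.

## 5 Conclusions

We have extended the exact ratio of [12] from two samples per user to any number. Two lessons emerge: (i) Recommending the most frequent cluster is optimal in the worst case, and the worst case is always a user with one favorite and no other preferences. (ii) The worst-case value of a longer record grows in steps. For instance, $o(k^{1/4})$ purchases are asymptotically worth no more than one.

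It remains open to find the exact ratio when several items are recommended to each user, or when the clusters overlap as in [11].
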